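# On Position Errors in Multi-Label Ranking and the Need for Retraining

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Ranking through iterated choice* (RIC) orders $m$ labels by repeatedly choosing one and retraining without its examples. For a single target label, Hüllermeier and Fürnkranz replaced this retraining by a fixed ensemble of pairwise models, and they left the multi-label case open. We study how much retraining that case requires. In our setting, an ensemble of size $N$ consists of at most $N$ base models, each estimating the expectation of an arbitrary bounded function of the target set to within $1/N$.

Our main result concerns the position of the first target when there are at most $s$ targets, for fixed $s\ge10$. For every polynomial size between $m^3$ and $m^{(s-1)/3}$, we show that $\Theta(\log\log m)$ stages of training are necessary and sufficient to come within a factor $4+\varepsilon$ of the Bayes risk. RIC uses $m$ stages to guarantee the factor 4, and our lower bound holds for every constant factor.

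For unrestricted target sets and no retraining, we determine the best factor, up to powers of $\log m$, for every size $N$ above a fixed polynomial. It is $1+\sqrt m/\log^2N$ for the position of the first target and $1+(m/\log^2N)^{1/3}$ for the position of the last.

## 1 Introduction

Many methods for predicting a ranking work by decomposition. Simple models are trained on derived learning problems, and a ranking procedure combines their outputs. A basic question about such methods is whether the derived problems can be fixed in advance, or whether they must be chosen in the light of what earlier models have found.

Hüllermeier and Fürnkranz [10] met this question for the *position error*, the rank given to the target label. Their RIC procedure selects a label, discards the examples of that label, retrains, and continues. Since this "empirical conditioning" is expensive, they showed how to carry it out on pairwise models that are trained only once. They also described two multi-label versions of the error, in which either one target or all targets must be found, and proposed extending their framework to such variants.

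We show that the pairwise implementation has no counterpart for these two errors, and we quantify what is needed in its place. There are three contributions.

First, consider the position of the first target, with at most a fixed number $s$ of targets. We give a procedure that matches the guarantee of RIC up to $\varepsilon$ with $\log_2\log_2m+O_{s,\varepsilon}(1)$ stages of training. We then prove that every ensemble of size at most $m^{(s-1)/3}$ needs $\Omega(\log\log m)$ stages for any constant factor, whatever its models are trained to predict.

Second, for unrestricted target sets and a single stage, we find the trade-off between ensemble size and risk for both errors, up to logarithmic factors. Ensembles of polynomial size lose factors of about $m^{1/2}$ and $m^{1/3}$, respectively.

Third, for the position of the last target with unrestricted target sets, we show that $\Omega(\log\log m)$ stages are needed for a polylogarithmic factor, even by ensembles of quasi-polynomial size. Here our upper bound is $O(\log m)$ stages, so a gap remains.

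Section 2 defines the setting. Sections 3, 4 and 5 present the three contributions, and Section 6 extends the lower bounds to error-free base learners. Section 7 concludes. The longer proofs are in the appendices.

## 2 Multi-Label Ranking

### 2.1 Problem Setting

The labels are $[m]=\{1,\dots,m\}$, and $\tau(i)$ is the position of label $i$ in a ranking $\tau$. As in [10], we analyze the prediction for one query instance. This instance determines a distribution $\mathbb P$ of a nonempty *target set* $Y\subseteq[m]$. The two position errors are

$$F(\tau,Y)=\min_{i\in Y}\tau(i),\qquad G(\tau,Y)=\max_{i\in Y}\tau(i).$$

The *risk* of $\tau$ is its expected loss, and $\mathrm{OPT}\ge1$ is the smallest risk for the loss under consideration.

One may instead count only non-target labels, as suggested in [10], which gives $F-1$ and $G-|Y|$. A multiplicative guarantee for these losses implies the same guarantee for $F$ and $G$, so our lower bounds apply to them too. Our upper bounds concern $F$ and $G$.

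For known $\mathbb P$, minimizing the risk of $F$ is the min-sum set cover problem, for which the greedy algorithm achieves the factor 4 [7]. The loss $G$ is, up to a shift, the coverage measure of multi-label learning [15]. It can be minimized within a factor 2 from adaptively chosen values $\mathbb P(Y\subseteq S)$; see [8].

### 2.2 Ensembles and Stages

A base model trained on the response $\varphi(Y)$ estimates $\mathbb E\varphi(Y)$ at the query instance. Accordingly, an *ensemble with $r$ stages and size $N$* works as follows.

- In each stage, it selects functions $\varphi:2^{[m]}\to[-1,1]$. The selection may depend on earlier answers and on random coins.
- For each selected function, it receives an answer within $1/N$ of $\mathbb E\varphi(Y)$.
- After $r$ stages, and at most $N$ functions in total, it outputs a ranking.

The ensemble has *ratio* $\rho$ on a class of distributions if its expected risk is at most $\rho\cdot\mathrm{OPT}$ for every distribution in the class and every admissible way of answering. Computation is unrestricted. This is the statistical query model [12], with stages as rounds of adaptivity. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log m$.

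Label-wise and pairwise decompositions use one stage. The multi-label form of RIC uses $m$ stages: having chosen a set $T$ of labels, it appends a label maximizing $\mathbb P(i\in Y,\,Y\cap T=\emptyset)$. With exact answers this is the greedy algorithm, so it has ratio 4 for $F$.

Separations between one round and many rounds of statistical queries are known for masked parities [11], decision lists [6] and large-margin halfspaces [5]. Balkanski, Rubinstein and Singer [1] proved that maximum coverage cannot be approximated within $m^{1/5-\varepsilon}$ from polynomially many sampled function values. Balkanski and Singer [2] bounded the number of rounds of value queries needed for general submodular maximization. These results concern other objectives, and none treats several rounds of arbitrary statistical queries. We know of no earlier bounds on the number of stages needed for $F$ or $G$ in our setting.

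## 3 Minimizing the Position of the First Target

### 3.1 Conditioning in Parallel

RIC conditions on one prefix of the ranking at a time. We instead maintain a complete ranking $\tau$ and condition on all its prefixes at once. Each stage estimates the $m^2$ numbers

$$q(i,L)=\mathbb P\big(i\in Y,\ F(\tau,Y)>L\big),\qquad i,L\in[m],$$

and uses the estimates $\hat q$ in one of two updates.

> **Algorithm 1: Parallel conditioning**
>
> *Coarse step.* For each power of two $L\le m$, let $A_L$ consist of the first $L$ labels of $\tau$ and the $L$ labels with the largest $\hat q(i,L)$. List $A_1,A_2,A_4,\dots$ and then the remaining labels, skipping repetitions.
>
> *Fine step with parameter $p$.* Find a ranking $\sigma$ maximizing $\sum_i\sum_{L\ge2\sigma(i)}\hat q(i,L)$. Mark each label independently with probability $p$. Give label $i$ the key $\min\{\tau(i),\,2\sigma(i)-\frac12\}$ if it is marked, and $\tau(i)$ otherwise. Sort by increasing key.

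Both steps take polynomial time, since finding $\sigma$ is an assignment problem. The fine step is a parallel relative of the local search of Munagala et al. [14].

**Theorem 1** *Suppose that $|Y|\le s$ almost surely, and consider the loss $F$.*

*(i) If the answers are accurate to $m^{-2}$, then $r$ coarse steps from any initial ranking give risk at most $3600\,s\,m^{2^{-r}}\,\mathrm{OPT}$.*

*(ii) For $0<\varepsilon\le1$ and $m\ge m_0(s,\varepsilon)$, there is an ensemble of size $m^3$ with ratio $4+\varepsilon$ that uses*

$$\lceil\log_2\log_2m\rceil+O\Big(\frac s\varepsilon\log\frac{2s}\varepsilon\Big)$$

*stages.*

**Proof:** Write $F$, $F'$ and $F^*$ for the losses of the current ranking, the updated ranking and an optimal ranking $\tau^*$. Let $C$ and $C'$ be the risks of the first two.

(i) Sums over $L$ range over the powers of two up to $m$. We have $\sum_iq(i,L)\le s\,\mathbb P(F>L)$. Hence one of the $L$ selected labels has $q(i,L)\le s\,\mathbb P(F>L)/L$, and every label outside $A_L$ satisfies

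$$q(i,L)\le s\,\mathbb P(F>L)/L+2m^{-2}.$$

Let $0<\beta\le1$. If $Y$ misses $A_L$, then $F>L$. Moreover, either $F^*>\beta L$, or $Y$ contains a label outside $A_L$ that is among the first $\lfloor\beta L\rfloor$ labels of $\tau^*$. Therefore

$$\mathbb P(Y\cap A_L=\emptyset)\le\mathbb P(F^*>\beta L)+\beta s\,\mathbb P(F>L)+2Lm^{-2}.$$

The labels of $A_L$ receive positions below $4L$, so $F'\le2+8\sum_LL\cdot\mathbf 1[Y\cap A_L=\emptyset]$. Using $\sum_{L<x}L\le2x$ and $\sum_LL^2\le\frac43m^2$, we get

$$C'\le24+16\,\mathrm{OPT}/\beta+16\beta sC.$$

The choice $\beta=\sqrt{\mathrm{OPT}/(sC)}$ yields $C'\le60\sqrt{sC\cdot\mathrm{OPT}}$. Thus each step replaces $C/(3600\,s\,\mathrm{OPT})$ by at most its square root. Initially this quantity is at most $m$.

(ii) After $\lceil\log_2\log_2m\rceil$ coarse steps, $C\le7200\,s\,\mathrm{OPT}$. Put $\eta=\varepsilon/20$ and continue with fine steps, using $p=\eta/s$.

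Fix $Y$, and let $K$ be the smallest key in $Y$. Then

$$\lceil K\rceil=F-\max_{i\in Y\text{ marked}}(F-2\sigma(i))_+,$$

where an empty maximum is 0. At most $\lceil K\rceil-1$ labels have a smaller integer key. A label $j$ with a smaller non-integer key is marked and has $2\sigma(j)\le F$, so the expected number of such labels is at most $pF/2$. Each $i\in Y$ is the only marked target with probability at least $p(1-\eta)$. Averaging over the marks and over $Y$ gives

$$\mathbb EC'\le C+\frac{pC}2-p(1-\eta)\,\Phi(\sigma),\qquad \Phi(\sigma)=\mathbb E\sum_{i\in Y}(F-2\sigma(i))_+ .$$

Now $\Phi(\sigma)=\sum_i\sum_{L\ge2\sigma(i)}q(i,L)$, which is estimated to within $1/m$. For $m\ge2/\eta$, it follows that

$$\Phi(\sigma)\ge\Phi(\tau^*)-2/m\ge C-(2+\eta)\mathrm{OPT}.$$

Put $C_\infty=\frac{2+\eta}{1/2-\eta}\mathrm{OPT}\le(4+12\eta)\mathrm{OPT}$. We obtain

$$\mathbb EC'-C_\infty\le\big(1-p(\tfrac12-\eta)\big)(C-C_\infty).$$

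After $O((s/\varepsilon)\log(2s/\varepsilon))$ fine steps, the expected risk is at most $(4+\varepsilon)\mathrm{OPT}$. For large $m$, fewer than $m^3$ models have been used. □

### 3.2 Limitations of Few Stages

The coarse step halves the exponent of $m$ in the ratio. One might hope that more elaborate base models would remove the exponent altogether. An ensemble of size $m^{s+2}$ can indeed estimate the probability of every possible target set, and is then nearly optimal after one stage. At roughly the cube root of that size, however, the exponent can decay only geometrically.

**Theorem 2** *Fix $s\ge2$ and let $m\ge m_0(s)$. For every $r\ge1$, an ensemble with $r$ stages and size at most $m^{(s-1)/3}$ has ratio at least*

$$\frac1{64s}\,m^{(4s)^{-(r+1)}}$$

*for the loss $F$ on the distributions with $|Y|=s$.*

Appendix A contains the proof. It constructs hidden label sets $T_1,\dots,T_{r+1}$. The set $T_{j+1}$ becomes visible only after conditioning on the examples that miss $T_1,\dots,T_j$. Before that, the other examples cancel its statistical trace. Parity is used for concealment, as in [11]. The deeper examples are very rare, but a poor ranking places their targets so low that they dominate the Bayes risk.

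Theorems 1 and 2 together give our main result.

**Corollary 3** *Fix $s\ge10$, $3\le a\le(s-1)/3$ and $\rho>4$. The least number of stages with which an ensemble of size $m^a$ attains ratio $\rho$ for $F$, on the distributions with $|Y|\le s$, is $\Theta(\log\log m)$.*

## 4 Ranking without Retraining

The pairwise implementation in [10] trains all models in advance. We now ask how well any implementation of this kind can do, with no restriction on the target sets.

**Theorem 4** *There is a constant $c_0$ such that, for all $N\ge m^{c_0}$, the best ratio of a one-stage ensemble of size $N$ on all distributions is*

$$\tilde\Theta\Big(1+\frac{\sqrt m}{\log^2N}\Big)\quad\text{for }F,\qquad\qquad \tilde\Theta\Big(1+\Big(\frac m{\log^2N}\Big)^{1/3}\Big)\quad\text{for }G.$$

*The lower bounds hold without hidden logarithmic factors.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. In particular, a constant ratio without retraining requires size $\exp(\Omega(m^{1/4}))$ for $F$ and $\exp(\Omega(m^{1/2}))$ for $G$.

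The models behind the upper bounds estimate how often a small set of labels occurs together, separately for each dyadic range of $|Y|$. We do not claim that the accompanying ranking procedures are computationally efficient.

## 5 Minimizing the Position of the Last Target

With few targets, the two errors behave differently. By Theorem 2, one stage can lose a power of $m$ for $F$, whereas it loses only a polylogarithmic factor for $G$. With many targets, $G$ also needs an unbounded number of stages.

**Theorem 5** *Consider the loss $G$.*

*(i) For $1\le r\le\log_2m$, there is an ensemble with $r$ stages and size $m^{c_0}$ whose ratio is $\tilde O(m^{1/(2r+1)})$ on all distributions, and $\tilde O(s^{1/(2r)})$ on those with $|Y|\le s$.*

*(ii) Let $m$ be sufficiently large, let $r\ge1$, and suppose that $\gamma=2^{-r}/10$ satisfies $m^\gamma\ge\ln m$. Then every ensemble with $r$ stages and size at most $\exp(m^\gamma)$ has ratio at least $m^\gamma$ on the class of all distributions.*

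The two parts are proved in Appendices B and C. By (ii), an ensemble of quasi-polynomial size needs $(1-o(1))\log_2\log_2m$ stages for a polylogarithmic ratio.

## 6 Perfect Base Learners

The risk analysis in [10] assumes that the base models return exact probabilities. Our lower bounds survive this idealization, provided that the models are selected deterministically. This covers exact pairwise conditional probabilities, each of which is a quotient of two expectations.

**Lemma 6** *Suppose that an $r$-stage procedure selects at most $N$ real-valued functions by a deterministic rule, receives their exact expectations, and randomizes at most its final ranking. If it has ratio $\rho$ on all distributions supported on a family $\mathcal Y$, then some ensemble with $r$ stages and size $N'=2m^2(2N+2)^r$ has ratio $2\rho$ on these distributions.*

**Proof:** Put $\eta=m^{-2}$ and $\gamma_j=\eta(2N+2)^{-j}$, so that $1/N'=\gamma_r/2$. We simulate the procedure. Let $\mathcal V_j$ be the space of functions on $\mathcal Y$ spanned by the constants and the functions selected up to stage $j$. The simulated answers are the values of a linear functional $\ell_j$ on $\mathcal V_j$ that extends $\ell_{j-1}$, starting from $\ell_0(1)=1$.

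Call a distribution on $\mathcal Y$ *consistent* if the actual answers received so far are admissible for it. We maintain the following invariant: for every consistent $Q$ and every signed measure $\xi$ with $\|\xi\|_1\le\gamma_j$, there is a nonnegative measure $\mu$ such that

$$\ell_j=(1-\eta)Q+\xi+\mu\quad\text{on }\mathcal V_j. \tag{1}$$

This is clear for $j=0$.

In stage $j$, choose $d=\dim\mathcal V_j\le N+1$ sets $Y_a$ maximizing the absolute determinant of the evaluation matrix of a basis of $\mathcal V_j$. By Cramer's rule, the basis $\psi_a$ with $\psi_a(Y_b)=\mathbf 1[a=b]$ satisfies $|\psi_a|\le1$. Query these functions and choose a consistent $Q$. Apply the invariant for $j-1$ to $\xi=2\gamma_j\sum_a\delta_{Y_a}$, and use the resulting $\mu$ to define $\ell_j$ by (1).

For any consistent $Q'$ and any $\xi'$ with $\|\xi'\|_1\le\gamma_j$, equation (1) then holds with

$$\mu'=\mu+\sum_a\Big(2\gamma_j+(1-\eta)(Q-Q')(\psi_a)-\xi'(\psi_a)\Big)\delta_{Y_a}\ \ge0 .$$

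So the invariant is preserved.

Finally take $Q=\mathbb P$ and $\xi=0$. The simulated answers are exact for a distribution $\mathbb P'=(1-\eta)\mathbb P+\mu$. The expected risk under $\mathbb P$ is therefore at most $\rho(\mathrm{OPT}+\eta m)/(1-\eta)\le2\rho\,\mathrm{OPT}$. □

For $r=1$ and $N\ge m$ we have $\log N'=O(\log N)$, so Theorem 4 holds unchanged for such procedures. Theorems 2 and 5(ii) apply, with half the ratio, whenever $N'$ meets their size bounds.

## 7 Concluding Remarks

With one target label, empirical conditioning can be replaced by recombining fixed models. With several, retraining is a resource of its own. For the first-target error with a bounded number of targets, and ensembles in the size range of Corollary 3, the amount needed is $\Theta(\log\log m)$ stages. Without retraining, Theorem 4 gives the price for both errors.

We have not determined the number of stages needed for unrestricted target sets. In particular, for $G$, polynomial size and a polylogarithmic ratio, it lies between the orders $\log\log m$ and $\log m$. Nor have we shown that 4 is the best constant attainable in Theorem 1. Finally, our results concern the information supplied by the base models, and leave aside how many examples are needed to train them.

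## A Proof of Theorem 2

**Parameters.** Put $R=m^{(4s)^{-(r+1)}}$. We may assume $R\ge2$, so that $r=O(\log\log m)$. Define, for decreasing $j$,

$$\alpha_{r+1}=1/R,\qquad \epsilon_j=\prod_{i>j}\alpha_i^s\quad(0\le j\le r),\qquad \alpha_j=2^{-s}\epsilon_j\alpha_{j+1}\quad(1\le j\le r).$$

Since $\epsilon_j\le\min\{2^{-s},\alpha_{j+1}\}$, we have $\alpha_j\ge\epsilon_j^3$ and hence $\epsilon_{j-1}\ge\epsilon_j^{4s}$. Starting from $\epsilon_r=R^{-s}$, we obtain

$$\epsilon_0\ge m^{-1/4},\qquad \alpha_j\ge\epsilon_0^{1/s}\ge m^{-1/8}.$$

Put $U_j=\prod_{i=1}^{j-1}2^{1-s}\epsilon_i$ and $U=U_{r+1}$. Then $U_{j+1}\alpha_{j+1}=2U_j\alpha_j$, so

$$\sum_{j=1}^{r+1}U_j\alpha_j\le2U/R,\qquad U\ge\alpha_1\ge m^{-1/8}. \tag{2}$$

**The distributions.** On $\{0,1\}^s$, let $\beta_j$ be the product measure with bias $\alpha_j$. Let $\nu^0$ and $\nu^1$ be uniform on the vectors of even and odd weight, respectively. Write $\beta_{>j}=\beta_{j+1}\otimes\dots\otimes\beta_{r+1}$. Define measures $Q_j$ on tuples $(z_j,\dots,z_{r+1})$ of such vectors by

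$$Q_{r+1}=\nu^1,\qquad Q_j=\nu^0\otimes\epsilon_jQ_{j+1}+\nu^1\otimes(\beta_{>j}-\epsilon_jQ_{j+1}).$$

Every atom of $\beta_{>j}$ has mass at least $\epsilon_j$, so these are probability measures. Under $Q_1$, the event $z_1=\dots=z_{j-1}=0$ has probability $U_j$, and conditionally on it the remaining vectors have law $Q_j$. The vectors are never all zero.

Put $a_j=\nu^1/\beta_j$ and $b_j=\epsilon_j(\nu^0-\nu^1)/\beta_j$, both functions of $z_j$. The density of $Q_j$ with respect to $\beta_{>j-1}$ satisfies $f_j=a_j+b_jf_{j+1}$, with $f_{r+1}=a_{r+1}$. Thus, for $j\le r$, the density $f=f_1$ splits as

$$f=g_j+h_j,\qquad g_j=\sum_{i\le j}b_1\cdots b_{i-1}a_i,\qquad h_j=b_1\cdots b_jf_{j+1}.$$

Here $g_j$ depends only on $z_1,\dots,z_j$, and both $f$ and $|h_j|$ are at most $1/\epsilon_0\le m^{1/4}$.

Now form random sets $T_1,\dots,T_{r+1}$ by placing each label in $T_j$ independently with probability $\alpha_j$. For an $s$-set $Y$, let $z_j$ record which of its elements lie in $T_j$. The functions above are symmetric in the $s$ coordinates, so they become functions of $Y$.

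Write $\langle\cdot\rangle$ for the average over all $s$-sets, and put $Z=\langle f\rangle$. If $Z>0$, let $\mathbb P$ have density $f/Z$ with respect to the uniform distribution. If $Z=0$, quantities multiplied by $Z$ are read as 0. From now on, $\mathbb E$ and $\Pr$ refer to the sets $T_j$ and the coins of the ensemble.

We have $\mathbb Ef(Y)=1$, and the values of $f$ on disjoint sets are independent. Hence $\operatorname{Var}Z\le(s^2/m)m^{1/4}$, and

$$\Pr(Z<1/2)\le4s^2m^{-3/4}. \tag{3}$$

**One hidden set per stage.** In a *reference run*, a function $\varphi$ of stage $j$ receives the answer $\langle\varphi g_j\rangle/\langle g_j\rangle$, or 0 if the denominator vanishes. We extend the ensemble arbitrarily, within its size, to inadmissible answers. By induction, the functions of stage $j$ depend only on the coins and $T_1,\dots,T_{j-1}$. The output $\tau_0$ depends only on the coins and $T_1,\dots,T_r$.

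Condition on the coins and on $T_1,\dots,T_{j-1}$. For $Y\ne Y'$, choose $i\in Y\setminus Y'$ and average over the membership of $i$ in $T_j$. This annihilates $h_j(Y)h_j(Y')$, because $\nu^0-\nu^1$ sums to zero along each coordinate. Thus every function $\varphi$ of stage $j$, as well as $\varphi=1$, satisfies

$$\mathbb E\langle\varphi h_j\rangle^2\le m^{1/2}\Big/\binom ms .$$

We apply Markov's inequality, a union bound, (3) and $N^3\le m^{s-1}$. Outside an event of probability $O_s(m^{-1/2}\log m)$, we have $Z\ge1/2$, and all these averages $\langle\varphi h_j\rangle$ are at most $1/(16N)$ in absolute value. Each reference answer then differs from the true value $\langle\varphi f\rangle/Z$ by at most

$$\frac{|\langle\varphi h_j\rangle|+|\langle h_j\rangle|}{Z-|\langle h_j\rangle|}\le\frac1N .$$

In the actual run, we give the reference answer when it is admissible and the true value otherwise. The actual output $\tau$ therefore satisfies

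$$\Pr(\tau\ne\tau_0)=O_s(m^{-1/2}\log m). \tag{4}$$

**Comparison of risks.** If $Y$ misses $T_1\cup\dots\cup T_r$, then $f(Y)\ge U\,a_{r+1}(Y)$. Averaging over $T_{r+1}$ turns $a_{r+1}(Y)$ into 1 and leaves $\tau_0$ unchanged.

A uniform $s$-set meets $T_1\cup\dots\cup T_r$ with probability at most $2s\alpha_r\le s4^{-s}\le1/4$. It meets the first $\lfloor m/(4s)\rfloor$ labels of $\tau_0$ with probability at most $1/4$. Consequently,

$$\mathbb E\langle f\,F(\tau_0,\cdot)\rangle\ge\frac{Um}{8s}.$$

By (4), replacing $\tau_0$ by $\tau$ changes the left side by $O_s(m^{3/4}\log m)$, whereas $Um\ge m^{7/8}$ by (2). For large $m$, therefore,

$$\mathbb E\langle f\,F(\tau,\cdot)\rangle\ge\frac{Um}{16s}. \tag{5}$$

On the other hand, consider the ranking that lists $T_1,T_2,\dots,T_{r+1}$ first. If $f(Y)>0$, its loss is at most $\sum_j|T_j|\,\mathbf 1[Y\text{ misses }T_1,\dots,T_{j-1}]$. Given the memberships of the labels in $Y$, the expected size of $T_j$ is at most $s+\alpha_jm\le2\alpha_jm$. By (2),

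$$\mathbb E[Z\cdot\mathrm{OPT}]\le2m\sum_jU_j\alpha_j\le\frac{4Um}R. \tag{6}$$

If the ensemble has ratio $\rho$, the left side of (5) is at most $\rho$ times the left side of (6). Hence $\rho\ge R/(64s)$. □

## B Proof of the Upper Bounds in Theorems 4 and 5

We use low-degree polynomials in the manner of approximate inclusion–exclusion [13].

**Lemma 7** *For real $n\ge1$ and integer $t\ge1$, there is a nondecreasing polynomial $p_n$ of degree at most $2t$ with $p_n(0)=0$, $p_n(1)\ge1$ and*

$$p_n(n)\le\Gamma(n):=126\max\{1,n/t^2\}.$$

**Proof:** Let $j$ be the largest odd integer not exceeding $\min\{t,\sqrt n\}$. It is at least a third of this minimum. For $x=n\sin^2\vartheta$, the quotient $D(x)=\sin(j\vartheta)/(j\sin\vartheta)$ is a polynomial in $x$ of degree $(j-1)/2$. It satisfies $|D(x)|\le\min\{1,\sqrt{n/x}/j\}$ on $[0,n]$, and $D(x)\ge2/\pi$ on $[0,n/j^2]\supseteq[0,1]$. Take $p_n(x)=7\int_0^xD^4$. Then $p_n(1)\ge7(2/\pi)^4>1$ and $p_n(n)\le14n/j^2$. □

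**Estimation.** We may assume that $m$ is large. A function of $Y$ has *degree at most $d$* if it is a linear combination of indicators $\mathbf 1[A\subseteq Y]$ with $|A|\le d$. In such a function $f$, the coefficient of $A$ is $\sum_{B\subseteq A}(-1)^{|A\setminus B|}f(B)$.

Let $t=\lfloor c\log N/\log m\rfloor\ge1$. For a family $\mathcal E$ of target sets, we train the models $\mathbf 1[Y\in\mathcal E,\ A\subseteq Y]$ with $|A|\le3t$. Suppose that $f$ has degree at most $3t$ and is $O(m)$ on all subsets of members of $\mathcal E$. These models then determine $\mathbb E[f\mathbf 1_{\mathcal E}]$ to within $O(m)(2m+2)^{3t}/N$. For small $c$ and large $c_0$, this error is at most $m^{-4}$, and $\tilde O(1)$ families fit within size $N$.

**Candidate sets.** Say that a label set $S$ *fails* on $Y$ if it misses $Y$ (for $F$) or does not contain $Y$ (for $G$). For every triple $(s,\omega,x)$ of powers of two with $s,\omega<2m$ and $x\le m$, we build a candidate set. We add $[m]$ as a further candidate, and list the candidates by increasing size, skipping repeated labels. There are $\tilde O(1)$ candidates, so the loss on $Y$ is at most $\tilde O(1)$ times the size of the smallest candidate that does not fail.

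For the analysis, fix $\omega$ with $\mathrm{OPT}\le\omega<2\,\mathrm{OPT}$. Let $\mathbb P_s$ be the unnormalized restriction of $\mathbb P$ to $s/2<|Y|\le s$. Suppose that, for each $x$, the candidate has size at most $Kx$ and fails on $\mathbb P_s$-mass at most $u(x)$. Then $\mathbb P_s$ contributes

$$\tilde O\Big(K\big(1+\textstyle\sum_xx\,u(x)\big)\Big) \tag{7}$$

to the risk. For real $k>0$, let $S_k^*$ consist of the labels with position at most $k$ in an optimal ranking. By Markov's inequality, it fails with probability at most $\omega/k$.

**The loss $G$, with $r$ stages.** Put

$$n=s^{1/r},\qquad \Gamma=\Gamma(n),\qquad \theta=\Gamma\omega/x^2,\qquad s_i=s^{1-i/r},\qquad S_0=\emptyset.$$

In stage $i$, let $\mathcal E_i$ consist of the sets $Y$ with $s/2<|Y|\le s$ and $|Y\setminus S_{i-1}|\le s_{i-1}$. Among all $S\supseteq S_{i-1}$, choose $S_i$ to minimize the estimate of $g(S)+\theta|S|$, where

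$$g(S)=\mathbb E\big[\mathbf 1_{\mathcal E_i}\,p_n(|Y\setminus S|/s_i)\big].$$

Comparison with $S_{i-1}\cup S_x^*$ gives $\theta|S_i\setminus S_{i-1}|\le\Gamma\omega/x+\theta x+2m^{-4}$. Hence $|S_i\setminus S_{i-1}|\le3x$.

Comparison with $S_i\cup S_k^*$ gives $g(S_i)-g(S_i\cup S_k^*)\le\theta k+2m^{-4}$. The integrand of this difference is nonnegative. It is at least 1 if $Y\in\mathcal E_i$, $Y\subseteq S^*_k$ and $|Y\setminus S_i|\ge s_i$. With $k=x/\sqrt\Gamma$, we obtain

$$\mathbb P\big(Y\in\mathcal E_i,\ |Y\setminus S_i|\ge s_i\big)\le\omega/k+\theta k+2m^{-4}\le3\sqrt\Gamma\,\omega/x .$$

The candidate is $S_r$. If it fails on a set $Y$ of the given size range, there is a first $i\ge1$ with $|Y\setminus S_i|\ge s_i$, and then $Y\in\mathcal E_i$. So (7) applies with $K=3r$ and $u(x)=3r\sqrt\Gamma\omega/x$. For $r\le\log_2m$, the contribution of $\mathbb P_s$ is $\tilde O(\omega(1+s^{1/(2r)}/t))$.

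This contribution is also at most $2m\omega/s$, since $G\ge|Y|$ bounds the total mass of $\mathbb P_s$ by $2\omega/s$. Finally,

$$\min\{s^{1/(2r)}/t,\ m/s\}\le(m/t^{2r})^{1/(2r+1)}.$$

Summing over $s$ proves Theorem 5(i). The case $r=1$ gives the upper bound for $G$ in Theorem 4.

**The loss $F$, with one stage.** By [4] and symmetrization, for every integer $\kappa\ge1$ and $0<\zeta<1/2$ there is a polynomial $e$ of degree $O(\sqrt{\kappa\log(1/\zeta)})$ with $e(0)=1$ and $|e(j)|\le\zeta$ for $j=1,\dots,\kappa$. Take $\zeta=m^{-6}$, and let $\kappa\le m$ be the largest power of two for which degree $t$ suffices. The value $\kappa=1$ is always possible.

If $x\le\kappa$ or $s\le\kappa$, the functions $e(|Y\cap T|)$ let us estimate $\mathbb P_s(Y\cap T=\emptyset)$ for all $|T|\le x$. We take a minimizer $T_x$ of the estimate as the candidate. It has $u(x)\le2\omega/x$, so these values of $x$ contribute $\tilde O(\omega)$ to (7).

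In the remaining case $x,s>\kappa$, and hence $\kappa=\tilde\Omega(t^2)$. If $x\ge x_0:=(2m/s)\ln m$, take a uniformly random $x$-set. Its expected failure mass is at most $1/m$.

Otherwise, put $\Gamma=\Gamma(s)$ and $\theta=\Gamma\omega/(\kappa x)$. Choose $S$ to maximize the estimate of $g(S)-\theta|S|$, where

$$g(S)=\int\mathbf 1[Y\cap T_\kappa=\emptyset]\;p_s(|Y\cap S|)\,d\mathbb P_s .$$

Replacing the indicator by $e(|Y\cap T_\kappa|)$ gives an estimate with error at most $2m^{-4}$, without a second stage.

Comparison with $\emptyset$ gives $\theta|S|\le2\Gamma\omega/\kappa+4m^{-4}$, so $|S|\le3x$. Comparison with $S\cup S^*_k$, for $k=\sqrt{\omega/\theta}$, shows as before that the candidate $T_\kappa\cup S$ has

$$u(x)\le\omega/k+\theta k+4m^{-4}\le3\omega\sqrt{\Gamma/(\kappa x)}.$$

Thus (7) is $\tilde O(\omega(1+\sqrt{\Gamma x_0/\kappa}))$. Since $s>\kappa$, we have $\Gamma/s=\tilde O(t^{-2})$, and the bound becomes $\tilde O(\omega(1+\sqrt m/t^2))$. Summing over $s$ completes the proof. □

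## C Proof of the Lower Bounds in Theorems 4 and 5

Call two measures on sets *$t$-equivalent*, written $\equiv_t$, if they agree on all functions of degree at most $t$. This is the bounded indistinguishability of [3]. Signed mixtures of product distributions, and the division into good, bad and masking labels, appear in [1]. Combining moment matching with a random symmetry follows [5]. We arrange these ingredients so that they can be composed over several stages.

**Lemma 8** *Let $u$ be the law of a uniformly random singleton in a set $A$, and let $\epsilon=t^2/|A|$. There are distributions $\mu^+,\mu^-$ on subsets of $A$ such that*

$$u+\epsilon\mu^-\equiv_t\delta_\emptyset+\epsilon\mu^+ .$$

**Proof:** Markov's inequality for polynomials states that $|p'(0)|\le2t^2\max_{[0,1]}|p|$ if $\deg p\le t$. By the Hahn–Banach and Riesz theorems, $p\mapsto p'(0)$ is represented on these polynomials by a signed measure on $[0,1]$ of norm at most $2t^2$. Its total mass is zero, so it equals $t^2(\lambda^+-\lambda^-)$ for probability measures $\lambda^\pm$.

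Let $A_q$ contain each element of $A$ independently with probability $q$, and let $\mu^\pm$ be its law for $q\sim\lambda^\pm$. If $f$ has degree at most $t$, then $\mathbb Ef(A_q)$ is a polynomial in $q$ of degree at most $t$. Its derivative at 0 is $|A|\,(u-\delta_\emptyset)(f)$, which therefore equals $t^2(\mu^+-\mu^-)(f)$. □

Let $W\subseteq V$ be a random set with $|W|\le w$, and let $M$ be a set of at least $64w$ new labels. *Padding* extends $W$ to a set $Z$ of size $k=8w$ by adding a uniformly random subset of $M$. Write $\Omega=V\cup M$.

**Lemma 9** *Padding preserves $t$-equivalence. Moreover, let $f$ map the $k$-subsets of $\Omega$ to $[-1,1]$, and let $f_{\le t}$ be its orthogonal projection onto the functions of degree at most $t$. For a uniformly random permutation $\pi$ of $\Omega$,*

$$\mathbb E_\pi\Big(\mathbb E_Z(f-f_{\le t})(\pi Z)\Big)^2\le3^{-t}.$$

**Proof:** Given $W$, the probability of $A\subseteq Z$ is $\mathbf 1[A\cap V\subseteq W]$ times a polynomial in $|W|$ of degree $|A\cap M|$. This proves the first claim.

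Put $v=|\Omega|\ge8k$. We use three standard facts about the Johnson scheme [9].

- The real functions on $k$-sets form an orthogonal sum of pairwise non-isomorphic, absolutely irreducible modules $E_0,\dots,E_k$ of the symmetric group, with $\dim E_d=\binom vd-\binom v{d-1}$.
- The functions of degree at most $t$ form the sum of the $E_d$ with $d\le t$.
- The positive semidefinite matrix with entries $\binom{|Z\cap Z'|}d$ preserves this decomposition and acts on $E_d$ as the scalar $\binom{v-2d}{k-d}$.

Let $f_d$ and $P_d$ be the components of $f$ and of the law of $Z$. Norms are taken for the counting measure. By Schur orthogonality, the quantity to be bounded is $\sum_{d>t}\|f_d\|^2\|P_d\|^2/\dim E_d$.

For an independent copy $Z'$ of $Z$, we have $\Pr(A\subseteq Z')\le8^{-|A\cap M|}$. At most an eighth of $Z$ lies outside $M$, so Maclaurin's inequality gives

$$\binom{v-2d}{k-d}\|P_d\|^2\le\mathbb E\binom{|Z\cap Z'|}d\le\mathbb E\sum_{A\subseteq Z,\,|A|=d}8^{-|A\cap M|}\le\binom kd4^{-d}.$$

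Using $\binom vk\binom kd\binom{v-k}d=\binom vd\binom{v-d}d\binom{v-2d}{k-d}$, we conclude that

$$\frac{\binom vk\|P_d\|^2}{\dim E_d}\le4^{-d}\cdot\frac{\binom vd}{\dim E_d}\cdot\frac{\binom{v-d}d}{\binom{v-k}d}\le4^{-d}\Big(\frac43\Big)^{d+1}\le3^{-t}\qquad(d>t).$$

Since $\sum_d\|f_d\|^2\le\binom vk$, the lemma follows. □

A *layer* performs three operations. It encodes its input as a random set $W$ with $|W|\le w$, in such a way that the laws of $W$ for all inputs are $t$-equivalent. It then pads $W$ and applies a permutation of $\Omega$.

Consider $r$ layers in sequence, with independent uniform permutations $\pi_1,\dots,\pi_r$. The input of the first layer is a uniform secret $b\in[R]$, and the output of the last is $Y$. Each value of $(b,\pi_1,\dots,\pi_r)$ defines a distribution $\mathbb P$. If fewer than $m$ labels are used, the others are never targets.

**Lemma 10** *Let an ensemble have $r$ stages and size $N$, where $N^33^{-t}\le m^{-2}$. There is an admissible way of answering such that, with probability at least $1-m^{-2}$, its output equals a ranking $\tau_0$ determined by its coins and the permutations alone.*

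**Proof:** We define a reference run. For a function $\varphi$ of stage $r-j+1$, let $f$ be the expectation of $\varphi(Y)$ as a function of the output of layer $j$. Let $Z$ be the padded set of that layer, and answer with $\mathbb E_Zf_{\le t}(\pi_jZ)$. By $t$-equivalence, this answer depends only on $f$ and $\pi_j$.

Inductively, $f$ depends only on the coins and $\pi_{j+1},\dots,\pi_r$. In particular, the output $\tau_0$ does not depend on $b$. The law of $Z$ depends only on $b,\pi_1,\dots,\pi_{j-1}$. So Lemma 9 applies to $\pi_j$, and the answer is inadmissible with probability at most $N^23^{-t}$. Replace inadmissible answers by true values and take a union bound. □

Consequently, if $\mathrm{OPT}\le K_1$ always holds and the expected loss of $\tau_0$ is at least $K_2$, then the ratio is at least $(K_2-1/m)/K_1$.

For Theorem 4, we use one layer with $t=\lceil5\ln N\rceil$. In the next two constructions we may assume $R\ge2$, since the claimed bound is otherwise of constant order.

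**The loss $F$, with one stage.** Take a set $A$ of size $B=4t^2$. Divide the difference of the two sides in Lemma 8 by $1+\epsilon=5/4$. The positive and negative parts of the result have equal mass, at most 1. Normalizing them gives $t$-equivalent distributions $\nu^1,\nu^0$ with $\nu^1(\emptyset)=0$ and $\nu^0(\emptyset)\ge3/5$.

Take a further set $H$, divided into groups $H_1,\dots,H_R$ of size $RB$. To encode $b$, draw $i$ uniformly from $H$. Add a subset of $A$, drawn from $\nu^0$ if $i\in H_b$ and from $\nu^1$ otherwise. These laws are $t$-equivalent. Use $w=B+1$ and $|M|=8w|H|$.

Listing the images of $A$ and then $H_b$ gives $\mathrm{OPT}\le2B$. On the other hand, with probability at least $1/(2R)$ the subset of $A$ is empty. Conditionally on this event and the permutation, and averaged over $b$, every label is a target with probability at most $1/|H|$. The conditional expected loss of $\tau_0$ is then at least $|H|/4$, so its expected loss is at least $RB/8$.

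The ratio is $\Omega(R)$, and $O(R^2t^4)$ labels are used. We can therefore take $R=\Omega(\sqrt m/t^2)$.

**The loss $G$, with one stage.** Take groups $H_1,\dots,H_R$ of size $B=R^2t^2$, and apply Lemma 8 to each, with $\epsilon=R^{-2}$. Encode $b$ by the law proportional to

$$u_b+\epsilon\mu_b^-+\epsilon\sum_{c\ne b}\mu_c^+\ \equiv_t\ \delta_\emptyset+\epsilon\sum_c\mu_c^+ .$$

Use $w=B$ and $|M|=64B$. Listing the images of $M$, of $H_b$, and then of the other groups gives $\mathrm{OPT}\le65B+R\epsilon\cdot RB=66B$.

With probability at least $1/2$, the component $u_b$ is used. Averaged over $b$, its element is uniform among $RB$ labels, so $\tau_0$ has expected loss at least $RB/4$. The ratio is $\Omega(R)$, and $O(R^3t^2)$ labels are used. Taking $R=\Omega((m/t^2)^{1/3})$ completes the proof of Theorem 4. □

**The loss $G$, with $r$ stages.** Put $t=\lfloor m^{2^{-r}/8}\rfloor=\lfloor m^{5\gamma/4}\rfloor$. The assumptions of Theorem 5(ii) imply $t\ge600m^\gamma$ for large $m$. In particular, $t\ge\max\{r,128\}$, and Lemma 10 applies.

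Let $R=t^2$ and $\Omega_0=[R]$, and regard the secret as the set $\{b\}$. Layer $j$ receives a set $X\subseteq\Omega_{j-1}$. Put $n=|\Omega_{j-1}|$, and replace each $v\in\Omega_{j-1}$ by a block of $B_j=t^5n$ labels, its *children*. Let $\epsilon=t^2/B_j$ and $p=\epsilon/(1+\epsilon)$, so that $np\le t^{-3}$.

Draw a set $J\subseteq\Omega_{j-1}$, uniform given its size, with

$$\Pr(|J|=i)=\sum_{l=i}^t(-1)^{l-i}\binom li\binom nlp^l,\qquad0\le i\le t.$$

These numbers are nonnegative, because $np\le1$ makes the terms nonincreasing in absolute value. Binomial inversion shows that they sum to 1 and that $\mathbb E\binom{|J|}l=\binom nlp^l$ for $l\le t$. So the events $v\in J$ are $t$-wise independent, each with probability $p$.

Given $J$, fill the blocks independently with the distributions of Lemma 8:

| | $v\notin J$ | $v\in J$ |
|---|---|---|
| $v\in X$ | $u$ | $\mu^-$ |
| $v\notin X$ | $\delta_\emptyset$ | $\mu^+$ |

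Any $t$ blocks are independent, each with law $(u+\epsilon\mu^-)/(1+\epsilon)$ or $(\delta_\emptyset+\epsilon\mu^+)/(1+\epsilon)$. Hence the encodings of all inputs $X$ are $t$-equivalent. They have size at most $n+tB_j\le w:=2tB_j$. We pad from $128tB_j$ new labels, and let $\Omega_j$ be the resulting label set.

We have $|\Omega_j|\le t^6|\Omega_{j-1}|^2$. Therefore $|\Omega_r|\le t^{8\cdot2^r}\le m$.

Follow the child relation through the layers and their permutations. Each element of $\Omega_0$ has $D=B_1\cdots B_r$ descendants among the final labels. The padding labels of all layers, with their descendants, account for at most

$$\sum_j\frac{128tD}{B_1\cdots B_{j-1}}\le256tD$$

final labels.

With probability at least $1-rt^{-3}\ge1-t^{-2}$, all the sets $J$ are empty. Then $Y$ consists of labels stemming from padding and of one uniformly random descendant of $b$. Listing all labels of these two kinds first, followed by the rest of $\Omega_r$, gives

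$$\mathrm{OPT}\le257tD+t^{-2}\cdot t^2D\le258tD.$$

Averaged over $b$, the descendant is uniform among $t^2D$ labels. So $\tau_0$ has expected loss at least $(1-t^{-2})t^2D/2$. The ratio is at least $t/600\ge m^\gamma$, which proves Theorem 5(ii). □
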